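# A Short Proof of Strong Convergence for an Inertial Projection-type Method in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the strong convergence theorem of Shehu, Li and Dong for their inertial projection-type method. The theorem concerns solvable variational inequalities whose operator is monotone and uniformly continuous on bounded sets, with inertial parameters in $[0,\theta]$ for some $\theta<1/3$. The proof has the following features: (a) It rests on one recursion for a sum of two squares; (b) It needs no prior bound on the iterates and no case distinction on the behaviour of that sum; (c) It does not use monotonicity of the parameter sequences. The method presupposes that its extrapolated points lie in the feasible set, which is the domain of the operator. We show that this requirement cannot simply be dropped, and that a modified step removes it.

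## 1 Introduction

Let $C$ be a nonempty, closed and convex set in a real Hilbert space $H$, and let $A:C\to H$ be monotone and continuous. The variational inequality VI$(A,C)$ asks for a point $x\in C$ with

$$\langle Ax,y-x\rangle\ge 0\quad\forall y\in C. \tag{1}$$

We write SOL for the set of such points.

The classical extragradient method [8] projects twice onto $C$ in each iteration and needs a Lipschitz constant of $A$. The methods of Iusem and Svaiter [6] and Solodov and Svaiter [14] avoid this constant by using a linesearch to find a hyperplane that separates the current point from SOL. Shehu, Li and Dong [13] combined such a linesearch with Halpern anchoring [5] and an inertial term; see [12] for a version without the anchor. Their main result [13, Thm. 4.6] states that the generated sequence converges strongly to the solution nearest to the anchor $x_0$.

The proof in [13], the only one of this theorem known to us, follows Maingé [9]. It first bounds the iterates by means of exponential weights. It then introduces a Lyapunov sequence with four terms, shows that this sequence is nonnegative, and argues separately according to whether or not it is eventually decreasing. A further lemma leads back to the iterates. The shortest related analysis that we know is due to Izuchukwu, Reich, Shehu and Taiwo [7, Sect. 4], who treat a different anchored method with a constant inertial factor. They also verify nonnegativity and boundedness first. They then derive a second recursion and apply a lemma of Saejung and Yotkaew [11], which takes over the role of the case distinction.

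Our purpose is to prove the theorem of [13] without any of these steps. The argument has two parts:

(a) A sum of two squares $E_n$ satisfies $E_{n+1}\le(1-\beta_n/2)E_n+\beta_nb_n$, where $\beta_n$ is comparable to the anchoring parameter.

(b) If $\limsup b_n$ were positive, a subsequence of the iterates would converge weakly to a solution closer to $x_0$ than the nearest solution.

It follows that $E_n\to0$, and this gives strong convergence at once. The simplification comes from two choices. We measure the distance to the solution at a shifted point, which absorbs the inertial term. We also keep the term $-\|x_{n+1}-x_0\|^2$ in $b_n$, which makes the subsequence in (b) automatically bounded. This term is placed in the Lyapunov sequence in [13] and is discarded in [7, (3.10)–(3.11)].

Several ingredients are known. The threshold $1/3$ goes back to Alvarez and Attouch [1]. Our weights $1+s_n$ are those of Attouch and Cabot [2, 3], and the shifted point is standard in the analysis of accelerated gradient methods; see [2]. The use of the last rejected trial point of a linesearch is classical [6, 14]. Including in $b_n$ a residual divided by the anchoring parameter is a device already used for non-inertial Halpern-type methods. Our contribution is to combine these ingredients into a direct proof.

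Section 2 collects the elementary tools, with proofs. Section 3 states the method, and Section 4 proves the theorem. Section 5, which is not needed for that proof, examines the implicit requirement that the extrapolated points be feasible. Section 6 contains closing comments.

## 2 Preliminaries

We write $\rightharpoonup$ for weak convergence. For a nonempty, closed and convex set $S\subseteq H$, the metric projection $P_S$ satisfies

$$\langle u-P_Su,\;x-P_Su\rangle\le0\quad\forall u\in H,\ x\in S. \tag{2}$$

The first lemma follows by expanding the squares.

**Lemma 2.1.** *For all $a,b,c,d\in H$:*

(a) $2\langle a-b,c-d\rangle=\|a-d\|^2-\|b-d\|^2+\|b-c\|^2-\|a-c\|^2$;

(b) $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$.

Recall that $A$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in C$. The next result is Minty's lemma [10].

**Lemma 2.2.** *Let $A:C\to H$ be monotone and continuous. Then*

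$$\mathrm{SOL}=\{p\in C:\langle Ax,p-x\rangle\le0\ \text{ for all }x\in C\}.$$

*In particular, SOL is closed and convex.*

*Proof.* If $p\in\mathrm{SOL}$ and $x\in C$, then $\langle Ax,p-x\rangle\le\langle Ap,p-x\rangle\le0$. Conversely, let $p$ belong to the right-hand side and let $y\in C$. Taking $x=p+t(y-p)$ with $t\in(0,1]$ gives $\langle Ax,y-p\rangle\ge0$. Now let $t\to0$. □

**Lemma 2.3.** *If $A:C\to H$ is uniformly continuous on bounded subsets of $C$, then it is bounded on them.*

*Proof.* Fix $c\in C$ and $R>0$, and let $B:=\{x\in C:\|x-c\|\le R\}$. Choose $m\in\mathbb N$ such that $\|Ax-Ay\|\le1$ whenever $x,y\in B$ and $\|x-y\|\le R/m$. For $x\in B$, dividing the segment $[c,x]\subseteq B$ into $m$ equal parts gives $\|Ax\|\le\|Ac\|+m$. □

The only fact about real sequences that we need is the following standard one; see [15].

**Lemma 2.4.** *Let $a_n\ge0$ and $a_{n+1}\le(1-\lambda_n)a_n+\lambda_nc_n$, where $\lambda_n\in[0,1]$, $\sum_n\lambda_n=\infty$ and $\limsup_nc_n\le0$. Then $a_n\to0$.*

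*Proof.* Given $\varepsilon>0$, choose $N$ with $c_n\le\varepsilon$ for all $n\ge N$. For such $n$ we have $a_{n+1}-\varepsilon\le(1-\lambda_n)(a_n-\varepsilon)$. Hence $a_{n+1}-\varepsilon\le a_N\prod_{k=N}^n(1-\lambda_k)$, and the product tends to zero. □

## 3 The Inertial Projection-type Method

We work under the following hypotheses on the problem and on the parameters.

**Assumption 3.1.**

(a) $C\subseteq H$ is nonempty, closed and convex.

(b) $A:C\to H$ is monotone, and it is uniformly continuous on each bounded subset of $C$.

(c) $\mathrm{SOL}\neq\emptyset$.

**Assumption 3.2.**

(a) $\alpha_n\in(0,1]$ for all $n$, $\alpha_n\to0$ and $\sum_{n}\alpha_n=\infty$.

(b) There is a $\theta<1/3$ with $0\le\theta_n\le\theta$ for all $n$.

In [13] it is assumed, in addition, that $C$ is affine, that $\{\alpha_n\}$ is non-increasing and that $\{\theta_n\}$ is non-decreasing. The method itself is unchanged.

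**Algorithm 3.3.** *([13, Alg. 3.3])*

(S.0) *Fix $\sigma,\gamma\in(0,1)$ and $x_0,x_1\in H$, and put $n:=1$.*

(S.1) *Put*

$$w_n:=\alpha_nx_0+(1-\alpha_n)x_n+\theta_n(x_n-x_{n-1}),$$

$$z_n:=P_C(w_n-Aw_n),\qquad r_n:=w_n-z_n.$$

(S.2) *Stop if $r_n=0$.*

(S.3) *Let $k_n\ge0$ be the least integer for which $y_n:=w_n-\gamma^{k_n}r_n$ satisfies*

$$\langle Ay_n,r_n\rangle\ge\frac\sigma2\|r_n\|^2, \tag{3}$$

*and write $\eta_n:=\gamma^{k_n}$.*

(S.4) *With $C_n:=\{x\in H:\langle Ay_n,x-y_n\rangle\le0\}$, put $x_{n+1}:=P_{C_n}w_n$.*

(S.5) *Increase $n$ by one and return to (S.1).*

**Remark 3.4.** (a) If $r_n=0$, then $w_n\in\mathrm{SOL}$ by (2). As in [13, Rem. 3.4], the convergence theorem concerns runs that generate an infinite sequence.

(b) Step (S.1) evaluates $A:C\to H$ at $w_n$. To say that the algorithm generates an infinite sequence therefore includes the statement that $w_n\in C$ for all $n$. This is used tacitly in [13, Rem. 3.5 and Lem. 3.6], and we return to it in Section 5. ◊

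**Lemma 3.5.** *Let Assumption 3.1 hold and let $w_n\in C$. Then*

$$\langle Aw_n,z_n-x\rangle\le\langle r_n,z_n-x\rangle\quad\forall x\in C, \tag{4}$$

$$\langle Aw_n,r_n\rangle\ge\|r_n\|^2. \tag{5}$$

*Moreover, the linesearch is finite, its trial points lie in $C$, $\mathrm{SOL}\subseteq C_n$, and*

$$\langle x_{n+1}-w_n,\;x_{n+1}-x^*\rangle\le0\quad\forall x^*\in\mathrm{SOL}. \tag{6}$$

*Proof.* Inequality (4) is (2) with $S=C$ and $u=w_n-Aw_n$. Taking $x=w_n$ in it gives (5). The trial points $w_n-\gamma^kr_n$ lie in $[w_n,z_n]\subseteq C$ and tend to $w_n$ as $k\to\infty$. If $r_n\ne0$, one of them passes the test (3), by (5) and continuity; if $r_n=0$, the first one does. Since $y_n\in C$, Lemma 2.2 gives $\mathrm{SOL}\subseteq C_n$. Now (6) follows from (2) with $S=C_n$. □

## 4 Convergence Analysis

In this section, Assumptions 3.1 and 3.2 hold and $\{x_n\}$ is an infinite sequence generated by Algorithm 3.3. We put $z:=P_{\mathrm{SOL}}x_0$, which exists by Lemma 2.2. We first show that short projection steps can accumulate weakly only at solutions.

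**Lemma 4.1.** *Suppose that $w_n\rightharpoonup p$ and $x_{n+1}-w_n\to0$ along an infinite set $K\subseteq\mathbb N$. Then $p\in\mathrm{SOL}$.*

*Proof.* All bounds and limits are taken along $K$. Since $C$ is weakly closed, $p\in C$. The sequence $\{w_n\}$ is bounded, and $\|r_n\|\le\|Aw_n\|$ by (5). Lemma 2.3 therefore shows that $\{Aw_n\}$, $\{z_n\}$, $\{y_n\}$ and $\{Ay_n\}$ are bounded. Using in turn $\eta_n\le1$, (3) and $x_{n+1}\in C_n$, we get

$$\frac\sigma2\|w_n-y_n\|^2\le\frac\sigma2\eta_n\|r_n\|^2\le\langle Ay_n,w_n-y_n\rangle\le\langle Ay_n,w_n-x_{n+1}\rangle\to0.$$

If $k_n=0$, then $r_n=w_n-y_n$, and we put $\bar y_n:=w_n$. If $k_n\ge1$, the trial point $\bar y_n:=w_n-\gamma^{k_n-1}r_n\in C$ was rejected, so (5) gives $\frac12\|r_n\|^2\le\langle Aw_n-A\bar y_n,r_n\rangle$. Either way, $\|w_n-\bar y_n\|\le\gamma^{-1}\|w_n-y_n\|\to0$, and by uniform continuity

$$\|r_n\|\le\|w_n-y_n\|+2\|Aw_n-A\bar y_n\|\to0.$$

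For every $x\in C$, monotonicity and (4) now yield

$$\langle Ax,w_n-x\rangle\le\langle Aw_n,w_n-x\rangle\le\langle Aw_n,r_n\rangle+\langle r_n,z_n-x\rangle\to0.$$

Thus $\langle Ax,p-x\rangle\le0$, and Lemma 2.2 applies. □

We next absorb the inertial term. With $d_n:=x_n-x_{n-1}$, the definition of $w_n$ reads

$$d_{n+1}-\theta_nd_n=(x_{n+1}-w_n)+\alpha_n(x_0-x_n). \tag{7}$$

To turn the left-hand side into a difference, let $s_n:=\theta_n+\theta_n\theta_{n+1}+\theta_n\theta_{n+1}\theta_{n+2}+\cdots$. Since $\theta<1/3$,

$$s_n=\theta_n(1+s_{n+1})\qquad\text{and}\qquad0\le s_n\le s:=\frac{\theta}{1-\theta}<\frac12. \tag{8}$$

Define the shifted point and its energy by

$$v_n:=x_n+s_nd_n,\qquad E_n:=\|v_n-z\|^2+\tfrac14\|d_n\|^2,$$

and abbreviate

$$\beta_n:=(1+s_{n+1})\alpha_n,\qquad\delta:=\tfrac14-s^2>0,\qquad D_n:=\|d_n\|^2+\|d_{n+1}\|^2.$$

**Lemma 4.2.** *For every $n\ge1$ we have $E_{n+1}\le(1-\beta_n/2)E_n+\beta_nb_n$, where*

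$$b_n:=\|z-x_0\|^2-\|x_{n+1}-x_0\|^2-\Big(\frac{\delta}{\beta_n}-1\Big)D_n. \tag{9}$$

*Proof.* By (8), $v_{n+1}-v_n=(1+s_{n+1})(d_{n+1}-\theta_nd_n)$. Hence (7) and (6) give

$$2\langle v_{n+1}-v_n,x_{n+1}-z\rangle\le2\beta_n\langle x_0-x_n,x_{n+1}-z\rangle. \tag{10}$$

We expand both sides by Lemma 2.1 (a), and use two consequences of Lemma 2.1 (b):

$$\|d_{n+1}-s_nd_n\|^2\ge\tfrac12\|d_{n+1}\|^2-s^2\|d_n\|^2,\qquad\tfrac12E_n\le\|x_n-z\|^2+\|d_n\|^2.$$

On the left of (10), this gives

$$\begin{aligned}
2\langle v_{n+1}-v_n,x_{n+1}-z\rangle
&=\|v_{n+1}-z\|^2-\|v_n-z\|^2+\|d_{n+1}-s_nd_n\|^2-s_{n+1}^2\|d_{n+1}\|^2\\
&\ge\|v_{n+1}-z\|^2-\|v_n-z\|^2+(\tfrac12-s^2)\|d_{n+1}\|^2-s^2\|d_n\|^2\\
&=E_{n+1}-E_n+\delta D_n.
\end{aligned}$$

On the right, it gives

$$\begin{aligned}
2\langle x_0-x_n,x_{n+1}-z\rangle
&=\|z-x_0\|^2-\|x_n-z\|^2+\|d_{n+1}\|^2-\|x_{n+1}-x_0\|^2\\
&\le\|z-x_0\|^2-\|x_{n+1}-x_0\|^2+D_n-\tfrac12E_n.
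\end{aligned}$$

Inserting these two estimates into (10) proves the lemma. □

We can now prove the main result, which contains [13, Thm. 4.6].

**Theorem 4.3.** *Under Assumptions 3.1 and 3.2, let $\{x_n\}$ be an infinite sequence generated by Algorithm 3.3 (so that $w_n\in C$ for all $n$). Then $\{x_n\}$ converges strongly to $z=P_{\mathrm{SOL}}x_0$.*

*Proof.* Since $\alpha_n\le\beta_n\le\frac32\alpha_n$, we have $\beta_n/2\in(0,1)$, $\beta_n\to0$ and $\sum_n\beta_n=\infty$.

We claim that $\limsup_nb_n\le0$. Otherwise there are an $\varepsilon>0$ and an infinite set $K\subseteq\mathbb N$ such that $b_n\ge\varepsilon$ and $\beta_n<\delta$ for all $n\in K$. For these $n$, both terms subtracted in (9) are nonnegative, so

$$\|x_{n+1}-x_0\|^2\le\|z-x_0\|^2-\varepsilon\qquad\text{and}\qquad D_n\le\frac{\beta_n}{\delta-\beta_n}\|z-x_0\|^2. \tag{11}$$

Thus, along $K$, the points $x_{n+1}$ are bounded, and $d_n$ and $d_{n+1}$ tend to zero. The points $x_n=x_{n+1}-d_{n+1}$ are then bounded along $K$ too, and (7) shows that $x_{n+1}-w_n\to0$ along $K$. After shrinking $K$, we may assume that $x_{n+1}$ and $w_n$ converge weakly along $K$ to a common limit $p$. By Lemma 4.1, $p\in\mathrm{SOL}$. However, (11) and the weak lower semicontinuity of the norm give

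$$\|p-x_0\|^2\le\|z-x_0\|^2-\varepsilon,$$

which contradicts $z=P_{\mathrm{SOL}}x_0$. This proves the claim.

Lemma 4.2 and Lemma 2.4, with $\lambda_n=\beta_n/2$ and $c_n=2b_n$, now give $E_n\to0$. Hence $v_n\to z$ and $d_n\to0$, and so $x_n=v_n-s_nd_n\to z$. □

## 5 Feasibility of the Extrapolated Points

The requirement $w_n\in C$ of Remark 3.4 (b) holds automatically if $C=H$. It also holds if $C$ is affine, $x_0,x_1\in C$ and $A(C)\subseteq C-C$, because $x_{n+1}-w_n$ is a multiple of $Ay_n$. In general, however, (S.4) can leave $C$, even when $C$ is affine.

One might try to read [13, Thm. 4.6] with $A$ defined on all of $H$ and with infeasible $w_n$ allowed. Under that reading the statement is false.

**Example 5.1.** Let $H=\mathbb R$, $C=\{0\}$ and $Ax=x-1$. Then $C$ is affine, $A$ is monotone and Lipschitz continuous on $H$, and $\mathrm{SOL}=\{0\}$. Take $x_0=x_1=2$, $\theta_n=0$, $\alpha_n=1/(n+2)$ and any $\sigma,\gamma\in(0,1)$. The number $c:=2/(2-\sigma)$ lies in $(1,2)$ and satisfies $c=1+\frac\sigma2c$.

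Suppose that $x_n>c$, as is the case for $n=1$. Then $w_n>c$, $z_n=0$ and $r_n=w_n\neq0$. A trial point $y$ passes (3) exactly when $y\ge1+\frac\sigma2w_n$. Since $w_n>1+\frac\sigma2w_n>c$, the linesearch is finite and $c<y_n<w_n$. Hence $Ay_n>0$, $C_n=(-\infty,y_n]$ and $x_{n+1}=y_n>c$. By induction, the run is infinite and $x_n>1$ for all $n$. ◊

A modified step removes the requirement, and the same proof applies to it.

**Corollary 5.2.** *Let Assumptions 3.1 and 3.2 hold, and modify Algorithm 3.3 as follows. Omit (S.2). After forming $w_n$, put $u_n:=P_Cw_n$ and construct $z_n,r_n,y_n,C_n$ from $u_n$ in place of $w_n$. Choose a closed convex set $Q_n$ with*

$$C\subseteq Q_n\subseteq\{x\in H:\langle w_n-u_n,x-u_n\rangle\le0\},$$

*and put $x_{n+1}:=P_{C_n\cap Q_n}w_n$. Then, for arbitrary $x_0,x_1\in H$, the sequence $\{x_n\}$ is well defined and converges strongly to $P_{\mathrm{SOL}}x_0$.*

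*Proof.* Such sets $Q_n$ exist by (2). The proof of Lemma 3.5, applied to $u_n\in C$, shows that the linesearch is finite and that $\mathrm{SOL}\subseteq C_n\cap Q_n$. Thus $x_{n+1}$ is well defined, and (6) holds by (2). Since $x_{n+1}\in Q_n$,

$$\|w_n-u_n\|^2+\|x_{n+1}-u_n\|^2\le\|x_{n+1}-w_n\|^2.$$

Under the hypotheses of Lemma 4.1, it follows that $u_n\rightharpoonup p$ and $x_{n+1}-u_n\to0$ along $K$. The proof of that lemma uses (S.4) only through the inclusion $x_{n+1}\in C_n$. It therefore applies with $u_n$ in place of $w_n$ and gives $p\in\mathrm{SOL}$. Finally, the proofs of Lemma 4.2 and Theorem 4.3 use the algorithm only through (6), (7) and Lemma 4.1, so they remain valid. □

**Remark 5.3.** The largest admissible $Q_n$ is a supporting half-space of the kind used in [4], or all of $H$ if $w_n\in C$. With this choice, the modified step equals the original one whenever the latter is defined. At an infeasible $w_n$, it needs a second projection onto $C$ and ends with a projection onto the intersection of at most two half-spaces.

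If $C$ is affine, $x_0,x_1\in C$ and $Q_n=C$, then every $w_n$ is feasible. In this case the modified step is (S.4) with $C_n\cap C$ in place of $C_n$. ◊

## 6 Final Remarks

The convergence theorem of [13] follows from one energy estimate and one weak compactness argument, without monotonicity of $\{\alpha_n\}$ or $\{\theta_n\}$. The bound $\theta<1/3$ is exactly the condition $\delta>0$. Apart from the fact that SOL is nonempty, closed and convex, the variational inequality enters only through (6) and Lemma 4.1. The proof therefore applies to any other rule for passing from $w_n$ to $x_{n+1}$ that has these two properties. We have not addressed rates of convergence, nor whether the bound $1/3$ can be enlarged.
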